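\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sc}{\Sigma_{\rm core}}
\newcommand{\Sq}{\Sigma_{\rm qi}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}

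\title{Strong duality from the quasi interior alone: regularity conditions free of the optimal value and their sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The strong duality theorem of Bo\c t and Csetnek has two hypotheses: a quasi interior condition on the constraints, and a condition involving the optimal value which, given the first, is equivalent to the conclusion. We determine when the second hypothesis can be deleted for linear inequalities $Ax\le b$ in a class of function spaces containing $L^p$, $1<p<\infty$. The quasi interior condition alone yields strong duality for all right-hand sides and all continuous convex objectives if and only if, on each set $\{Ax>0\}$, every function is majorized by one from the range of $A$. This is also equivalent to an estimate of Hoffman type, and the characterization fails for $p=1$. The proof rests on two results for perturbation functions. The first gives strong duality for nonlinear problems under a core condition imposed only on the nearly active or the violated constraints. The second shows, in arbitrary Banach spaces, that the hypotheses of Bo\c t and Csetnek persist under small tilts and feasible shifts exactly when the classical interior-point condition holds.

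\section{Introduction}

Interior-point regularity conditions are the usual route to strong duality in convex optimization. They often fail for pointwise inequality constraints in $L^p$ or $\ell^p$, $p<\infty$, because the positive cone has empty core. Borwein and Lewis \cite{BL} introduced the \emph{quasi-relative interior} for such situations and obtained duality when the perturbation space is finite-dimensional. Continuing \cite{BCW}, Bo\c t and Csetnek \cite[Theorem 10]{BC} treated arbitrary separated locally convex spaces. For a proper convex perturbation function $\Phi:X\times Y\to\overline\R$ with finite optimal value $v(P_\Phi)$ they proved strong duality under the condition
\begin{center}
\begin{tabular}{r|l}
$(RC_6^\Phi)$ & $0\in\qi(\pr_Y(\dom\Phi))$ and\\
& $(0,0)\notin\qri\big[\co\big(\pr_{Y\times\R}(\epi(\Phi-v(P_\Phi)))\cup\{(0,0)\}\big)\big]$.
\end{tabular}
\end{center}
The first clause can be read off from the constraints. For inequalities in $L^p$ it holds whenever some admissible point satisfies them strictly almost everywhere. The second clause contains the unknown optimal value and, in the presence of the first, it is \emph{equivalent} to strong duality (cf.\ \cite[Propositions 9 and 11]{BC}). It therefore cannot be weakened, and an example of Daniele and Giuffr\`e \cite{DG} shows that it cannot always be omitted. Our aim is to find out when it can.

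The later results known to us leave this question open. The characterizations of strong duality by Flores-Baz\'an and Mastroeni \cite{FM} and Z\u alinescu \cite{Z15} again involve the optimal value. Closedness-type conditions \cite{Bot,FLN} are equivalent to strong duality for all linear tilts, and have to be verified for each right-hand side. Cuong, Mordukhovich, Nam and Sandine \cite{CMNS} assume that the quasi-relative interiors of certain sets equal their intrinsic cores. Closest to our purpose are the multiplier rule of Wachsmuth \cite{W} for pointwise bounds together with finitely many further constraints, and the sequential constraint qualifications of \cite{BKMW}, which cover box constraints in Lebesgue spaces.

Our main result, Theorem \ref{main}, answers the question for linear inequalities. Let $A$ be a continuous linear operator from a Banach space into $L^p$, $1<p<\infty$. The second clause is superfluous for all problems $\inf\{f(x):Ax\le b\}$ with $f$ convex and continuous if and only if
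$$\forall x\ \ \forall z\in L^p\ \ \exists u:\qquad Au\ge z\ \text{ a.e. on }\{Ax>0\}.$$
This condition mentions neither the objective, nor the right-hand side, nor the optimal value. Its sufficiency is derived from Theorem \ref{suff}, which also covers nonlinear constraints and extended-valued objectives. Its necessity is derived from Theorem \ref{rigid}, a converse to the theorem of Bo\c t and Csetnek. Unlike \cite{BC}, we need completeness and lower semicontinuity, and for nonlinear constraints our conditions are only shown to be sufficient.

Section 2 fixes the setting and the tools. Section 3 localizes the core and the quasi interior to measurable sets. Section 4 contains the two results on perturbation functions. In section 5 we prove the characterization for Lagrange duality and give examples. In section 6 we deduce from it exactly when a condition of Borwein--Lewis type suffices for Fenchel duality with infinitely many equality constraints.

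\section{Preliminaries}

Throughout, $X$ and $Y$ are real Banach spaces. For a convex set $U$ we write $\cone(U)=\bigcup_{t\ge0}tU$ and denote by $N_U(x)$ the normal cone at $x\in U$. A point $x\in U$ lies in $\core(U)$, $\sqri(U)$ or $\icr(U)$ if $\cone(U-x)$ is, respectively, the whole space, a closed linear subspace or a linear subspace. It lies in $\qi(U)$ or $\qri(U)$ if $\cl(\cone(U-x))$ is, respectively, the whole space or a linear subspace. If $\inte(U)\ne\emptyset$, then $\qi(U)=\inte(U)$.

To a proper convex function $\Phi:X\times Y\to\overline\R$ we attach the set $\Delta_\Phi=\pr_Y(\dom\Phi)$ and the problems
$$(P_\Phi)\ \ \inf_{x\in X}\Phi(x,0),\qquad (D_\Phi)\ \ \sup_{y^*\in Y^*}\{-\Phi^*(0,y^*)\}.$$
When $v(P_\Phi)\in\R$, \emph{strong duality} means that some $y^*\in Y^*$ satisfies $\Phi(x,y)-\la y^*,y\ra\ge v(P_\Phi)$ for all $(x,y)$. Besides the subdifferential sum rule with a continuous summand, we use the following known facts.

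\begin{itemize}
\item[(F1)] If $\Phi$ is lower semicontinuous and $0\in\sqri(\Delta_\Phi)$, then strong duality holds \cite[Theorem 2.7.1]{Z02}.
\item[(F2)] If $v(P_\Phi)\in\R$, then $(RC_6^\Phi)$ holds if and only if $0\in\qi(\Delta_\Phi)$ and strong duality holds \cite[Theorem 10, Propositions 9(iii) and 11]{BC}.
\item[(F3)] (Ekeland \cite{E}) Let $\theta$ be lower semicontinuous and bounded below on a closed subset of a Banach space, $\theta(x_0)<+\infty$ and $\eps>0$. Then some $x_1$ with $\theta(x_1)+\eps\|x_1-x_0\|\le\theta(x_0)$ minimizes $\theta+\eps\|\cdot-x_1\|$ on this set.
\item[(F4)] (Ky Fan, cf.\ \cite[Theorem 2.10.2]{Z02}) Let $\Omega$ be convex and $\Lambda$ compact and convex, both nonempty. If $L:\Omega\times\Lambda\to\R$ is convex in the first variable, and concave and upper semicontinuous in the second, then $\max_\Lambda\inf_\Omega L=\inf_\Omega\max_\Lambda L$.
\end{itemize}

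Let $(T,\Sigma,\mu)$ be a $\sigma$-finite measure space. Relations between functions or sets are understood up to null sets, and $z\gg0$ means $z>0$ a.e. We denote by $Z$ a Banach space of measurable functions which contains some $z\gg0$ and is \emph{ideal}: if $u$ is measurable, $z\in Z$ and $|u|\le|z|$, then $u\in Z$ and $\|u\|\le\|z\|$. Convergent sequences in $Z$ have a.e.\ convergent subsequences. We assume that the norm is \emph{order continuous}, that is, $z_n\to0$ a.e.\ and $|z_n|\le z\in Z$ imply $\|z_n\|\to0$. Then, under the pairing $\la\lambda,z\ra=\int\lambda z\,d\mu$, the dual $Z^*$ is again an ideal space containing a strictly positive function (cf.\ \cite{KA}). \emph{We assume that the norm of $Z^*$ is order continuous as well.} Examples are $L^p(T,\mu)$ and $\ell^p$ for $1<p<\infty$, reflexive Orlicz spaces and $c_0$.

The positive cones of $Z$ and $Z^*$ are $C$ and $C^*$, and $\qi(C)=\{z\in Z:z\gg0\}$. For $B\in\Sigma$, with characteristic function $1_B$, we put $Z_B=1_BZ$ and $C_B^*=1_BC^*$. The elements of $C_B^*$ are said to be \emph{carried by} $B$. A map into $Z$ is \emph{$C$-convex} if it satisfies the convexity inequality for the pointwise order.

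The next two lemmas are standard in nature. The second is a variant of the Bishop--Phelps theorem.

\begin{lemma}\label{pen}
Let $\Omega$ be convex, $\varphi:\Omega\to\R$ convex, $k:\Omega\to Z$ $C$-convex, $L>0$ and $\alpha=\inf_\Omega(\varphi+L\|k^+\|)\in\R$. Then there is $\lambda\in C^*$ with $\|\lambda\|\le L$ and $\varphi+\la\lambda,k\ra\ge\alpha$ on $\Omega$. If the infimum is attained at $x_1$ and $k(x_1)^+\neq0$, then $\|\lambda\|=L$ and $\lambda$ is carried by $\{k(x_1)\ge0\}$.
\end{lemma}

\begin{proof}
We have $L\|z^+\|=\max\{\la\lambda,z\ra:\lambda\in C^*,\|\lambda\|\le L\}$, so (F4), used with the weak$^*$ topology, gives $\lambda$. At $x_1$ we obtain
$$L\|k(x_1)^+\|\le\la\lambda,k(x_1)\ra\le\|\lambda\|\,\|k(x_1)^+\|-\la\lambda,k(x_1)^-\ra,$$
which proves the second assertion.
\end{proof}

\begin{lemma}\label{bp}
Let $F\subseteq X$ be closed and convex, $u_0\in F$, $\eta>0$, and let $x^*\in X^*$ be bounded above on $F$. Then there are $u\in F$ and $u^*\in N_F(u)$ with
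$$\|u^*-x^*\|\le2\eta,\qquad\la u^*,u\ra\le\la x^*,u\ra,\qquad\eta\|u\|\le\eta\|u_0\|+\la x^*,u-u_0\ra.$$
\end{lemma}

\begin{proof}
Apply (F3) to $\eta\|\cdot\|-x^*$ on $F$, starting at $u_0$, with $\eps=\eta$. The resulting point $u$ satisfies the last inequality. By the sum rule $u^*=x^*-\eta(j+j')\in N_F(u)$ for some $j,j'$ of norm at most one with $\la j,u\ra=\|u\|$. In particular $\la j+j',u\ra\ge0$.
\end{proof}

\section{Generalized interiority notions on measurable sets}

Let $U\subseteq Z$ be convex with $0\in U=U+C$. We record the sets on which the origin is a core point, respectively a quasi interior point, of the restriction of $U$:
\begin{align*}
\Sc(U)&=\{B\in\Sigma:\cone(1_BU)=Z_B\},\\
\Sq(U)&=\{B\in\Sigma:\cl(\cone(1_BU))=Z_B\}.
\end{align*}
Both families depend only on $\cone(U)$ and are closed under taking measurable subsets. We also put
$$\sigma_U(\lambda)=\sup_{u\in U}\la\lambda,-u\ra,\qquad\rho_U(B)=\inf\{\sigma_U(\lambda):\lambda\in C_B^*,\ \|\lambda\|=1\},$$
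with $\inf\emptyset=+\infty$. Shrinking $B$ can only increase $\rho_U(B)$.

\begin{proposition}\label{dual}
Let $B\in\Sigma$ and $r>0$. Then:
\begin{enumerate}
\item[(i)] $B\in\Sq(U)$ if and only if $\sigma_U(\lambda)>0$ for all $\lambda\in C_B^*\setminus\{0\}$;
\item[(ii)] $\rho_U(B)\ge r$ if and only if $\{z\in Z_B:\|z\|\le r\}\subseteq\cl(1_BU)$;
\item[(iii)] if $B\in\Sc(U)$, then $\rho_U(B)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The dual of $Z_B$ is $1_BZ^*$. Since $U+C=U$, each of its elements which is bounded below on $1_BU$ lies in $C_B^*$. Thus (i) and (ii) follow by separating a point from $\cl(\cone(1_BU))$ and from $\cl(1_BU)$, respectively. In (iii) the set $\{\lambda\in C_B^*:\sigma_U(\lambda)\le1\}$ is bounded below at each point of $\cone(1_BU)=Z_B$. By the uniform boundedness principle it is norm bounded, whence $\rho_U(B)>0$.
\end{proof}

The order continuity of $Z^*$ enters our arguments only through the following lemma.

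\begin{lemma}\label{usc}
Suppose that $U=V+C$ with $V$ bounded, and let $r>0$. If $\rho_U(B_n)\ge r$ for all $n$ and almost every point of $B$ lies in all but finitely many $B_n$, then $\rho_U(B)\ge r$. In particular, $\{z\in Z:\rho_U(\{z>0\})\ge r\}$ is closed.
\end{lemma}

\begin{proof}
The function $\sigma_U$ is Lipschitz on $C^*$. For $\lambda\in C_B^*$ we have $1_{B_n}\lambda\to\lambda$ in norm, so we may pass to the limit in $\sigma_U(1_{B_n}\lambda)\ge r\|1_{B_n}\lambda\|$. For the last assertion take an a.e.\ convergent subsequence.
\end{proof}

\section{General strong duality results}

We first consider perturbation functions of the form
\begin{equation}\label{form}
\Phi(x,y)=\Psi(x,y)+\delta_{-C}(G(x,y)),
\end{equation}
where $\Psi:X\times Y\to\overline\R$ is proper, convex and lower semicontinuous, $G:X\times Y\to Z$ is continuous and $C$-convex, and $\delta_{-C}$ is the indicator function of $-C$. Assume that $v=v(P_\Phi)\in\R$, write $f=\Psi(\cdot,0)$ and $g=G(\cdot,0)$, and call $x$ \emph{feasible} if $x\in\dom f$ and $g(x)\le0$. Fix a feasible point $\hat x$ and put
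$$U=g(\dom f)+C,\qquad U_0=g(\Omega_0)+C,$$
where $\Omega_0=\{x:\|x-\hat x\|\le1,\ f(x)\le f(\hat x)+1\}$. For $x\in\dom f$ and small $t>0$ the point $x_t=\hat x+t(x-\hat x)$ lies in $\Omega_0$ and $g(x_t)\le tg(x)$. Hence
\begin{equation}\label{loc}
\cone(U_0)=\cone(U).
\end{equation}
Continuing the numbering of \cite{BC}, we introduce the conditions
\begin{center}
\begin{tabular}{r|l}
$(RC_9^\Phi)$ & $0\in\sqri(\Delta_\Psi)$ and $\exists e\in\qi(C)$ such that\\
& $\{g(x)>-e\}\in\Sc(U)$ for all $x\in\dom f$
\end{tabular}
\end{center}
and
\begin{center}
\begin{tabular}{r|l}
$(RC_{10}^\Phi)$ & $0\in\sqri(\Delta_\Psi)$ and $\exists\rho>0$ such that\\
& $\rho_{U_0}(\{g(x)\ge0\})\ge\rho$ for all $x\in\dom f$.
\end{tabular}
\end{center}
Neither involves the optimal value. The first asks for the core condition only on the constraints which are nearly active or violated at one and the same point, and it requires no uniformity in that point.

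\begin{theorem}\label{suff}
Let $\Phi$ be as in \eqref{form}, with $v(P_\Phi)\in\R$. Suppose that either $(RC_9^\Phi)$ holds and $(P_\Phi)$ has an optimal solution, or $(RC_{10}^\Phi)$ holds. Then strong duality holds for the pair $(P_\Phi)$--$(D_\Phi)$.
\end{theorem}

\begin{proof}
It suffices to find $\lambda\in C^*$ with
\begin{equation}\label{mult}
f(x)+\la\lambda,g(x)\ra\ge v\quad\forall x\in X.
\end{equation}
Indeed, $\Psi+\la\lambda,G\ra$ is convex and lower semicontinuous, has the same domain as $\Psi$ and is majorized by $\Phi$. By \eqref{mult} its optimal value is $v$. The dual solution provided for it by (F1) is therefore one for $\Phi$.

\emph{The case of $(RC_9^\Phi)$.} Let $\bar x$ be an optimal solution, $s=-g(\bar x)\in C$ and $B_0=\{s=0\}$. Choose $r\in(0,1]$ such that $g$ is bounded on the closed ball of radius $r$ about $\bar x$. The set
$$K=\{(x,\tau)\in\epi f:\|x-\bar x\|\le r,\ |\tau-v|\le1\}$$
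is closed and convex, with diameter at most $2$ in the maximum norm. For $\xi=(x,\tau)$ write $g(\xi)=g(x)$, and put
$$V=g(K)+C,\qquad K_0=\{\xi\in K:1_{B_0}g(\xi)\le0\}.$$
As in \eqref{loc}, $\cone(V)=\cone(U)$. Since $B_0\subseteq\{g(\bar x)>-e\}$, we have $B_0\in\Sc(V)$. Let $\varphi$ be convex and continuous on $X\times\R$ and bounded below on $K_0$. Then (F1), applied to $(\xi,z)\mapsto\varphi(\xi)+\delta_K(\xi)+\delta_{-C}(1_{B_0}g(\xi)-z)$ with $z\in Z_{B_0}$, gives $\lambda_0\in C_{B_0}^*$ such that
\begin{equation}\label{relax}
\varphi+\la\lambda_0,g\ra\ge\inf_{K_0}\varphi\quad\text{on }K.
\end{equation}

We claim that $O=\{(x,\tau)\in K_0:\tau<v\}$ is empty. Granting this, \eqref{relax} with $\varphi(x,\tau)=\tau$ gives $\tau+\la\lambda_0,g(x)\ra\ge v$ on $K$, with equality at $(\bar x,v)$. As $K$ is a neighbourhood of this point in $\epi f$, convexity yields \eqref{mult}.

Suppose that the relatively open set $O$ is nonempty. The sets
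$$K_m=\{\xi\in K_0:\rho_V(\{g(\xi)>-e\})\ge1/m\},\qquad m\ge1,$$
are closed by Lemma \ref{usc} and cover $K_0$ by Proposition \ref{dual}(iii). By Baire's theorem there are $m$, $\xi_0\in O$ and $\delta>0$ such that every $\xi\in K_0$ with $\|\xi-\xi_0\|\le\delta$ lies in $O\cap K_m$. Let $\eps=1/(3m)$. Since $(g(\xi_0)-ns)^+$ decreases to $0$ a.e., we can fix $n\in\N$ such that
$$\psi(\xi)=\|(g(\xi)-ns)^+\|$$
satisfies $\psi(\xi_0)\le\eps\delta$. By (F3) some $\xi_1=(x_1,\tau_1)\in O\cap K_m$ minimizes $\varphi=\psi+\eps\|\cdot-\xi_1\|$ on $K_0$.

Assume that $\psi(\xi_1)>0$ and take $\lambda_0$ as in \eqref{relax}. Evaluating at $\xi_1$ shows that $\lambda_0$ is carried by $\{g(\xi_1)=0\}$ and that $\xi_1$ minimizes $\varphi+\la\lambda_0,g\ra$ on $K$. Lemma \ref{pen}, with $k=g-ns$ and $L=1$, gives $\lambda_1$ of norm one, carried by $\{g(\xi_1)\ge ns\}$, such that
$$\la\lambda_0+\lambda_1,g(\xi)\ra\ge\psi(\xi_1)+n\la\lambda_1,s\ra-\eps\|\xi-\xi_1\|\ge-2\eps\quad\forall\xi\in K.$$
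Thus $\lambda_0+\lambda_1$ is carried by $\{g(\xi_1)>-e\}$, has norm at least one and satisfies $\sigma_V(\lambda_0+\lambda_1)<1/m$. This contradicts $\xi_1\in K_m$. Hence $g(x_1)\le ns$. But then $(x_1+n\bar x)/(n+1)$ is feasible with objective value less than $v$. This contradiction proves the claim.

\emph{The case of $(RC_{10}^\Phi)$.} Put $\tilde f=\max\{f,v-1\}$ and $M=f(\hat x)-v+4$, choose $L>M/\rho$, and let $\theta=\tilde f+L\|g^+\|$. Suppose that $\theta(x_0)<v$ for some $x_0$. Apply (F3) with $\eps=1/(1+\|x_0-\hat x\|)$. The resulting point $x_1\in\dom f$ satisfies $\eps\|x_1-x_0\|\le1$ and $\theta(x_1)<v$, so $g(x_1)^+\ne0$. Lemma \ref{pen} gives $\lambda$ of norm $L$, carried by $\{g(x_1)\ge0\}$, with
$$\tilde f(x)+\eps\|x-x_1\|+\la\lambda,g(x)\ra\ge\theta(x_1)\ge v-1\quad\forall x\in\dom f.$$
On $\Omega_0$ we have $\tilde f\le f(\hat x)+1$ and $\eps\|\cdot-x_1\|\le2$. Therefore $\rho L\le\sigma_{U_0}(\lambda)\le M$, a contradiction.

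Thus $\inf\theta=v$, and Lemma \ref{pen} gives $\lambda\in C^*$ with $\tilde f+\la\lambda,g\ra\ge v$. Given $x\in\dom f$, choose $t\in(0,1)$ with $tf(x)+(1-t)v\ge v-1$. Evaluating at $tx+(1-t)x'$, with $x'$ feasible, we get
$$v\le tf(x)+(1-t)f(x')+t\la\lambda,g(x)\ra.$$
Letting $f(x')\to v$ proves \eqref{mult}.
\end{proof}

\begin{remark}\rm
(a) For $\Psi=\Phi$ and $G\equiv-e$ both conditions reduce to the classical one in (F1). The proof uses the second part of $(RC_9^\Phi)$ only for $x$ near $\bar x$.

(b) Deriving exact penalties and error bounds from Ekeland's principle is a standard technique (cf.\ \cite{AC}). Multipliers carried by violated constraints occur in finite dimensions in \cite{BO}. Nearly active sets are familiar from infinite programming \cite{MN} and from optimal control with mixed constraints \cite{RT}.
\end{remark}

We turn to the converse direction, which needs no order structure. For $x^*\in X^*$ and $y_0\in Y$ consider the tilted and shifted perturbation function
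$$\Phi_{x^*,y_0}(x,y)=\Phi(x,y_0+y)-\la x^*,x\ra.$$
The first two steps of the next proof adapt ideas of Verona \cite{V} and Rainwater \cite{Ra} on the local boundedness of subdifferentials at nonsupport points.

\begin{theorem}\label{rigid}
Let $\Phi:X\times Y\to\overline\R$ be any proper, convex and lower semicontinuous function with $v(P_\Phi)\in\R$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $0\in\inte(\Delta_\Phi)$;
\item[(ii)] there is $\delta>0$ such that $\Phi_{x^*,y_0}$ satisfies $(RC_6)$ whenever $\|x^*\|<\delta$, $y_0\in\Delta_\Phi$, $\|y_0\|<\delta$ and its primal problem has an optimal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) follows from (F1) and (F2). Assume (ii). Put $W=X\times\R$ and
$$\Gamma=\{((x,\tau),y)\in W\times Y:\Phi(x,y)\le\tau\},\qquad\Gamma_y=\{w:(w,y)\in\Gamma\}.$$
Let $\mathcal N$ be the set of triples $(w,y,w^*)$ with $w\in\Gamma_y$ and $w^*\in N_{\Gamma_y}(w)$. Call $y^*$ a \emph{multiplier} of such a triple if $(w^*,y^*)\in N_\Gamma(w,y)$. Writing $w^*=(x^*,-\beta)$, let $\mathcal M$ be the relatively open subset of $\mathcal N$ defined by
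\begin{equation}\label{open}
\|y\|<\delta,\qquad\|x^*\|<\delta\beta.
\end{equation}
For a triple in $\mathcal M$ we have $w=(x,\Phi(x,y))$, and $x$ solves the primal problem of $\Phi_{x^*/\beta,y}$. By (ii) and (F2), $y\in\qi(\Delta_\Phi)$ and the triple has a multiplier, namely $\beta$ times a dual solution. By (F3) and the sum rule, $\Phi(\cdot,0)$ has somewhere a subgradient of norm less than $\delta$. So $\mathcal M$ contains a triple with $y=0$, and $0\in\qi(\Delta_\Phi)$. It remains to prove that $\inte(\Delta_\Phi)\neq\emptyset$.

\emph{Step 1: there are $N\in\N$ and a nonempty relatively open set $\mathcal U\subseteq\mathcal M$ in which every triple has some multiplier of norm at most $N$.} On $\Gamma\times W^*$ define
$$\gamma(w,y,w^*)=\inf_{(u^*,y^*)}\Big\{\|w^*-u^*\|+\sup_{(w',y')\in\Gamma}\big(\la u^*,w'-w\ra+\la y^*,y'-y\ra\big)\Big\}.$$
Both summands are nonnegative. The function $\gamma$ is upper semicontinuous, being an infimum of functions that are continuous or identically $+\infty$. It vanishes at every triple which has a multiplier. Conversely, taking $y'=y$ shows that its zeros belong to $\mathcal N$. Hence $\mathcal M$ is the set of zeros of $\gamma$ satisfying \eqref{open}. It is thus a $G_\delta$ subset of a Banach space, and so a Baire space. The triples having a multiplier of norm at most $N$ form a closed subset of $\mathcal M$, by weak$^*$ compactness. These subsets cover $\mathcal M$, so one of them has nonempty interior.

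\emph{Step 2: every multiplier $y^*$ of a triple $(w,y,w^*)\in\mathcal U$ has norm at most $N$.} Let $(w',y')\in\Gamma$, $t\in(0,1)$ and $y_t=y+t(y'-y)$. The set $F_t=\Gamma_{y_t}-w$ contains $t(w'-w)$, and
\begin{equation}\label{ft}
\la w^*,u\ra\le-t\la y^*,y'-y\ra\quad\forall u\in F_t.
\end{equation}
Lemma \ref{bp}, with $u_0=t(w'-w)$, gives $u_t\in F_t$ and $w_t^*\in N_{F_t}(u_t)$ such that $\|w_t^*-w^*\|\le2\eta$ and $\la w_t^*,u_t\ra\le\la w^*,u_t\ra$. Its last inequality and \eqref{ft} show that $u_t\to0$ as $t\to0$, for fixed $\eta$. If first $\eta$ and then $t$ are chosen small enough, $(w+u_t,y_t,w_t^*)$ lies in $\mathcal U$ and has a multiplier $y_t^*$ with $\|y_t^*\|\le N$. Testing the normal $(w_t^*,y_t^*)$ at $(w,y)$ and using \eqref{ft}, we get
$$t\la y^*,y'-y\ra\le-\la w^*,u_t\ra\le-\la w_t^*,u_t\ra\le t\la y_t^*,y'-y\ra\le tN\|y'-y\|.$$
Since $\cone(\Delta_\Phi-y)$ is dense in $Y$, it follows that $\|y^*\|\le N$.

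\emph{Step 3: $\Delta_\Phi$ has an interior point.} Fix $(w_0,y_0,w_0^*)\in\mathcal U$ with multiplier $y_0^*$. Choose $\eta\in(0,1)$ such that $\mathcal U$ contains all triples of $\mathcal N$ whose components are at distance at most $\eta$ from those of this triple. Let $L=2N+2$ and let $y_1\in Y$ satisfy $L\|y_1-y_0\|\le\eta^2$. The function
$$\theta(w,y)=L\|y-y_1\|-\la w_0^*,w-w_0\ra-\la y_0^*,y-y_0\ra$$
is nonnegative on $\Gamma$, and $\theta(w_0,y_0)\le\eta^2$. Apply (F3) with $\eps=\eta$ and the sum norm on $W\times Y$, and then the sum rule. We obtain $(w,y)\in\Gamma$ within distance $\eta$ of $(w_0,y_0)$ such that
$$(w_0^*+a^*,\ y_0^*-Lj+b^*)\in N_\Gamma(w,y),$$
where $\|a^*\|,\|b^*\|\le\eta$ and $j$ is a subgradient of the norm at $y-y_1$. The triple $(w,y,w_0^*+a^*)$ lies in $\mathcal U$. If $y\ne y_1$, then $\|j\|=1$ and this triple has a multiplier of norm at least $L-N-\eta>N$, contrary to Step 2. Thus $y_1=y\in\Delta_\Phi$, and $y_0\in\inte(\Delta_\Phi)$.
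\end{proof}

\section{Lagrange duality}

Let $f:X\to\overline\R$ be proper, convex and lower semicontinuous, and let $g:X\to Z$ be continuous and $C$-convex. A closed convex geometric constraint may be included in $f$. The pair
$$(P_L)\ \ \inf\{f(x):g(x)\le0\},\qquad(D_L)\ \ \sup_{\lambda\in C^*}\inf_{x\in X}\{f(x)+\la\lambda,g(x)\ra\}$$
arises from \eqref{form} with $Y=Z$, $\Psi(x,z)=f(x)$ and $G(x,z)=g(x)-z$. We assume that $v(P_L)\in\R$. Here $\Delta_\Phi=U$ and $\Delta_\Psi=Z$, so only the second parts of the new conditions remain. We denote them by $(RC_9^L)$ and $(RC_{10}^L)$. They lie between the classical core condition and the first clause of $(RC_6^\Phi)$.

\begin{proposition}
For $i\in\{9,10\}$ one has $\ 0\in\core(U)\Rightarrow(RC_i^L)\Rightarrow0\in\qi(U)$.
\end{proposition}

\begin{proof}
If $0\in\core(U)$, then $\Sc(U)=\Sigma$, and $\rho_{U_0}(T)>0$ by \eqref{loc} and Proposition \ref{dual}(iii). For the second implication let $\lambda\in C^*$ with $\sigma_U(\lambda)=0$. Then $\lambda$ is carried by $B=\{g(\hat x)=0\}$. Either condition gives $\rho_U(B)>0$, so $\lambda=0$, and Proposition \ref{dual}(i) applies to $T$.
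\end{proof}

\begin{example}\rm
Let $X=\ell^2$, $Z=\ell^2(\N\times\{+,-\})$ and
$$g(x)_{n,\pm}=\pm x_n+\beta_n\|x\|^2-b_n,$$
where $b\in\ell^2$, $b_n>0$, $\beta_n\ge0$ and $\beta_n/b_n\to0$. Let $f:\ell^2\to\R$ be any continuous convex function. The feasible set is compact, so $(P_L)$ has an optimal solution. Every $u\in U$ satisfies $u_{n,+}+u_{n,-}\ge-2b_n$, so $\cone(U)\neq Z$. As $U$ spans $Z$, not even $0\in\icr(U)$ holds.

Take $e_{n,\pm}=b_n/2$, fix $x$ and put $B=\{g(x)>-e\}$. For all $n$ beyond some $n_0$ we have $\beta_n\|x\|^2\le b_n/2$, so $B$ contains at most one of $(n,+)$ and $(n,-)$. Given $z\in Z_B$, define $h\in\ell^2$ by $\pm h_n=z_{n,\pm}$ if $n>n_0$ and $(n,\pm)\in B$, and by $h_n=0$ otherwise. Then $g(th)\le tz$ on $B$ for small $t>0$. Thus $(RC_9^L)$ is fulfilled and strong duality holds for every such $f$.
\end{example}

\begin{example}\rm
Under $(RC_9^L)$ the existence of a primal solution cannot be dropped from Theorem \ref{suff}. Let $X=Z=\ell^2$, $g(x)_n=2^{-n}(x_n-1)$ and $f(x)=-\sum_{n\ge1}2^{-n}x_n$. For $e_n=2^{-n-1}$ the sets $\{g(x)>-e\}$ are finite. Since $-g(0)\gg0$, they belong to $\Sc(U)$. However, $v(P_L)=-1$ and $v(D_L)=-\infty$, because the Lagrangian is bounded below only if $\lambda_n=1$ for all $n$.
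\end{example}

From now on $g(x)=Ax-b$, where $A:X\to Z$ is linear and continuous and $b\in Z$, and $f$ is finite and continuous. Put
$$R=A(X)+C.$$
The first clause of $(RC_6^\Phi)$ now reads $b\in\qi(R)$. Note that $R=\cone(R_1)$ for $R_1=\{Ax:\|x\|\le1\}+C$, and that $\sigma_{R_1}(\lambda)=\|A^*\lambda\|$ on $C^*$. We write $\rho_A=\rho_{R_1}$. Proposition \ref{dual} gives
\begin{align}
B\in\Sq(R)&\iff A^*\lambda\ne0\ \ \forall\lambda\in C_B^*\setminus\{0\},\label{qiA}\\
1_BR=Z_B&\iff\rho_A(B)>0.\label{coreA}
\end{align}
For the implication from right to left in \eqref{coreA}, let $\rho_A(B)\ge r>0$. By Proposition \ref{dual}(ii) every $z\in Z_B$ satisfies $z\ge1_BAx+z'$ for some $x\in X$ and $z'\in Z_B$ with $\|x\|\le\|z\|/r$ and $\|z'\|\le\|z\|/2$. Iterating and summing the series gives $z\in1_BR$.

We can now state the main result.

\begin{theorem}\label{main}
For a continuous linear operator $A:X\to Z$ the following statements are equivalent:
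\begin{enumerate}
\item[(i)] strong duality holds for every $b\in\qi(R)$ and every continuous convex $f:X\to\R$ with $v(P_L)\in\R$; that is, the second clause of $(RC_6^\Phi)$ always follows from the first;
\item[(ii)] strong duality holds for every $b\gg0$ and every $f\in X^*$ for which $(P_L)$ has an optimal solution;
\item[(iii)] $1_BR=Z_B$ for every set of the form $B=\{Ax>0\}$, $x\in X$;
\item[(iv)] $1_BR=Z_B$ for every $B\in\Sigma$ such that $1_BR$ is dense in $Z_B$;
\item[(v)] there are $H>0$ and $d\in C$ such that
$$\|\lambda\|\le H\|A^*\lambda\|+\la\lambda,d\ra\quad\forall B\in\Sq(R)\ \ \forall\lambda\in C_B^*;$$
\item[(vi)] for every $b\in\qi(R)$ there is $\kappa_b>0$ such that
$$\dist(x,\{u:Au\le b\})\le\kappa_b(1+\|x\|)\,\|(Ax-b)^+\|\quad\forall x\in X.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $e\in Z$ with $e\gg0$. Since $\qi(C)\subseteq\qi(R)$, (i) implies (ii).

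(ii)$\Rightarrow$(iii). Let $B=\{Ax_0>0\}$. We apply Theorem \ref{rigid} to
$$\Phi:X\times Z_B\to\overline\R,\qquad\Phi(x,y)=\delta_{-C}(1_BAx-y),$$
for which $v(P_\Phi)=0$ and $\Delta_\Phi=1_BR$. Suppose that $\bar x$ maximizes $x^*\in X^*$ subject to $1_BAx\le y$, and put $s=y-1_BA\bar x\ge0$. The function $b_0=s+1_BAx_0$ is strictly positive on $B$, and $\Delta_\Phi-y=\Delta_\Phi-b_0\supseteq1_BC-b_0$. Hence $y\in\qi(\Delta_\Phi)$.

Let $b=b_0+1_{T\setminus B}\,e\gg0$. Then $Ax_0\le b$, and $Ax\le b$ implies $1_BA(\bar x+x-x_0)\le y$. So $x_0$ maximizes $x^*$ subject to $Ax\le b$. By (ii) there is $\lambda\in C^*$ with $A^*\lambda=x^*$ and $\la\lambda,b-Ax_0\ra=0$. As $b-Ax_0\ge e$ outside $B$, we get $\lambda\in C_B^*$ and $\la\lambda,s\ra=0$. Consequently,
$$1_BAx\le y+y'\ \Longrightarrow\ -\la x^*,x\ra+\la\lambda,y'\ra\ge-\la\lambda,y\ra=-\la x^*,\bar x\ra.$$
This is strong duality for $\Phi_{x^*,y}$, which thus satisfies $(RC_6)$ by (F2). By Theorem \ref{rigid} the cone $1_BR$ is a neighbourhood of $0$ in $Z_B$, so it equals $Z_B$.

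(iii)$\Rightarrow$(v). The sets
$$X_m=\{x:\rho_A(\{Ax>0\})\ge1/m\ \text{and}\ \rho_A(\{Ax<0\})\ge1/m\}$$
are symmetric, closed by Lemma \ref{usc}, and cover $X$. By Baire's theorem some $X_m$ contains a closed ball with centre $x_0$ and radius $2\delta>0$.

\emph{Step 1: if $B\in\Sq(R)$, $\|x-x_0\|\le\delta$, and $B\subseteq\{Ax\ge0\}$ or $B\subseteq\{Ax\le0\}$, then $\rho_A(B)\ge1/m$.} There are $u_n\in X$ and $c_n\in C$ with $1_B(c_n-Au_n)\to-1_Be$ in norm and a.e. So at almost every point of $B$ we have $Au_n>0$ for large $n$. Choose $t_n>0$ with $t_n\|u_n\|\le\delta$, and choose the sign for which $A(\pm x)\ge0$ on $B$. Then $\pm x+t_nu_n\in X_m$, and Lemma \ref{usc} applies with $B_n=\{A(\pm x+t_nu_n)>0\}$.

\emph{Step 2: if $B\in\Sq(R)$ and $\|1_BAx_0\|\le\delta/(2m)$, then $\rho_A(B)\ge1/m$.} Apply (F3) to $\psi(x)=\|(1_BAx)^+\|$, starting at $x_0$, with $\eps=1/(2m)$. The resulting point satisfies $\|x_1-x_0\|\le\delta$. Suppose that $\psi(x_1)>0$. Lemma \ref{pen}, used in $Z_B$, gives $\lambda$ of norm one, carried by $B\cap\{Ax_1\ge0\}$, such that $A^*\lambda+\eps\|\cdot-x_1\|$ is bounded below on $X$. Then $\|A^*\lambda\|\le\eps<1/m$, contrary to Step 1. Hence $B\subseteq\{Ax_1\le0\}$, and Step 1 applies to $B$ itself.

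\emph{Step 3: truncation.} Fix $\omega\in Z^*$ with $\omega\gg0$ and $\|\omega\|=1$. There is $\gamma>0$ such that $\int_{B'}\omega e\,d\mu\le\gamma$ implies $\|1_{B'}Ax_0\|\le\delta/(2m)$. Otherwise we could choose offending sets with integrals at most $2^{-n}$. Their characteristic functions would tend to $0$ a.e., contradicting the order continuity of $Z$.

Now let $B\in\Sq(R)$ and $\lambda\in C_B^*\setminus\{0\}$. Put $\tau=\la\lambda,e\ra/\gamma$ and $\lambda'=(\lambda-\tau\omega)^+$. Then $\|\lambda-\lambda'\|\le\tau$, and $\lambda'$ is carried by $B'=\{\lambda>\tau\omega\}\subseteq B$, where $\int_{B'}\omega e\,d\mu\le\gamma$. By Step 2,
$$\|\lambda\|\le m\|A^*\lambda'\|+\tau\le m\|A^*\lambda\|+(m\|A\|+1)\tau.$$
This is (v) with $H=m$ and $d=(m\|A\|+1)e/\gamma$.

(v)$\Rightarrow$(i) and (vi). Let $b\in\qi(R)$. After a translation in $X$, which in (vi) affects only the constant, we may assume that $b\in C$. There are $\tau\ge0$, $u\in X$ and $c\in C$ with $\|d+Au+c-\tau b\|\le1/2$. Hence
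$$\la\lambda,d\ra\le\tau\la\lambda,b\ra+\|u\|\,\|A^*\lambda\|+\|\lambda\|/2\quad\forall\lambda\in C^*.$$
Moreover, every set $\{Ax\ge b\}$ belongs to $\Sq(R)$. Indeed, if $\lambda\in C^*$ is carried by it and $A^*\lambda=0$, then $0\le\la\lambda,b\ra\le\la\lambda,Ax\ra=0$. So $\lambda$ is nonnegative on $R-b$ and must vanish, and \eqref{qiA} applies. Thus (v) yields $\kappa>0$ such that
\begin{equation}\label{est}
\|\lambda\|\le\kappa\big(\|A^*\lambda\|+\la\lambda,b\ra\big)\quad\forall x\in X\ \ \forall\lambda\in C^*_{\{Ax\ge b\}}.
\end{equation}

Let $f$ be convex and continuous and take $\hat x=0$. Then $\Omega_0$ contains a ball about $0$ of some radius $r\in(0,1]$, so $\sigma_{U_0}(\lambda)\ge r\|A^*\lambda\|+\la\lambda,b\ra$. By \eqref{est}, $(RC_{10}^L)$ holds with $\rho=r/\kappa$, and Theorem \ref{suff} gives (i).

We prove (vi) with $\kappa_b=2\kappa$. Let $\psi(x)=\|(Ax-b)^+\|$. If $\psi(x)\ge1/(2\kappa)$, the estimate holds because $0$ is feasible. Otherwise apply (F3) to $\psi$, starting at $x$, with $\eps=1/(2\kappa(1+\|x\|))$. We get $x_1$ with $\eps\|x_1-x\|\le\psi(x)$, and it suffices to show that $x_1$ is feasible. If it is not, Lemma \ref{pen} gives $\lambda$ of norm one, carried by $\{Ax_1\ge b\}$, with $\|A^*\lambda\|\le\eps$. Then $\la\lambda,b\ra\le\la\lambda,Ax_1\ra\le\eps\|x_1\|$, and \eqref{est} leads to the contradiction
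$$1\le\kappa\eps(1+\|x_1\|)\le1/2+\kappa\psi(x)<1.$$

(vi)$\Rightarrow$(ii). Let $\bar x$ solve $(P_L)$ with $f\in X^*$. Then $f(x)\ge f(\bar x)-\|f\|\dist(x,\{u:Au\le b\})$ for all $x$. So for large $L$ the point $\bar x$ is a local, hence global, minimizer of $f+L\|(A\cdot-b)^+\|$. Lemma \ref{pen} gives strong duality.

(v)$\Rightarrow$(iv). For $B\in\Sq(R)$ choose $u\in X$ and $c\in C$ with $\|1_B(d+Au+c)\|\le1/2$. Then (v) gives $\|\lambda\|\le2(H+\|u\|)\|A^*\lambda\|$ on $C_B^*$, and \eqref{coreA} applies.

(iv)$\Rightarrow$(iii). Every nonzero $\lambda\in C^*$ carried by $\{Ax>0\}$ satisfies $\la A^*\lambda,x\ra>0$. By \eqref{qiA} this set belongs to $\Sq(R)$.
\end{proof}

\begin{remark}\rm
(a) Both new conditions are sharp for linear inequalities. By the proof, (i) holds if and only if $(RC_{10}^L)$ holds for all the problems occurring in (i). It is also equivalent to the validity of $(RC_9^L)$ for all $b\gg0$: this follows from (iii) with $e=b$, and it implies (ii) by Theorem \ref{suff}.

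(b) For a matrix $A$, the largest finite value of $1/\rho_A(B)$ is the constant of Hoffman \cite{H}, in the form given by Pe\~na, Vera and Zuluaga \cite{PVZ}. Statement (v) says that its infinite-dimensional analogue is finite up to a weak$^*$ continuous term. The bound in (vi) has the form obtained by Robinson \cite{Ro} from an interior Slater point.
\end{remark}

The following examples show that the criterion can be decided in concrete cases.

\begin{example}\label{matrix}\rm
Let $1<p<\infty$, $X=L^p(T_0;\R^n)$ and $Z=L^p(T_0\times\{1,\dots,m\})$, with $T_0$ $\sigma$-finite. Let $(Ax)(t,i)=\la a_i(t),x(t)\ra$ with bounded measurable $a_i$. Put
$$h_J(t)=\dist(0,\co\{a_i(t):i\in J\})$$
for nonempty $J\subseteq\{1,\dots,m\}$, and $h_\emptyset=1$. If $B$ has sections $B_t$ and $\lambda\in C_B^*$, then $|(A^*\lambda)(t)|\ge h_{B_t}(t)\sum_i\lambda(t,i)$. Equality holds when $\lambda(t,\cdot)$ is a multiple of convex weights realizing the distance, and such weights can be chosen measurably. Hence $B\in\Sq(R)$ if and only if $h_{B_t}(t)>0$ a.e., while $\rho_A(B)>0$ if and only if this function is essentially bounded away from zero.

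By (iv), the quasi interior condition alone suffices \emph{exactly when there is $c>0$ such that $h_J(t)\notin(0,c)$ for all $J$ and a.e.\ $t$}. For the necessity take $B=\{h_J>0\}\times J$. In particular it suffices for all constant matrices.
\end{example}

\begin{example}\label{fred}\rm
If $A$ satisfies (v) and $Q:X'\to X$ is a continuous linear operator between Banach spaces whose range has finite codimension, then $AQ$ satisfies (v). Indeed, let $u_1,\dots,u_k$ span a complement of $Q(X')$. By the open mapping theorem there is $c>0$ with $\|x^*\|\le c(\|Q^*x^*\|+\sum_i|\la x^*,u_i\ra|)$ on $X^*$. So
$$\|A^*\lambda\|\le c\|(AQ)^*\lambda\|+c\Big\la\lambda,\sum\nolimits_i|Au_i|\Big\ra\quad\forall\lambda\in C^*,$$
and $\Sq(AQ(X')+C)\subseteq\Sq(R)$. Thus in Example \ref{matrix} one may restrict $x$ by finitely many linear equations, or replace it by $x-Kx$ with $K$ compact.
\end{example}

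\begin{example}\rm
Let $A$ be compact and suppose that some set $\{Ax>0\}$ contains infinitely many disjoint sets of positive measure. Elements $\lambda_k\in C^*$ of norm one carried by these sets tend to $0$ in the weak$^*$ topology, so $\|A^*\lambda_k\|\to0$ and (iii) fails. Hence there are $b\gg0$ and a linear objective for which $(P_L)$ has an optimal solution and strong duality fails. The diagonal operator in the counterexample of \cite{DG} is of this kind.
\end{example}

For $Z=L^1$ the implications (v)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii) remain valid, since their proofs do not use Lemma \ref{usc}. We do not know whether (i) implies (v) in this case. The next example shows that (iv), and hence (iii), no longer implies (i).

\begin{example}\rm
Let $Z=\ell^1(\N^2)$ and $X=\ell^1(\{(k,l):k\le l\})$, where $\N=\{1,2,\dots\}$. Define $A$, of norm at most $6$, by
$$(A^*\lambda)_{kk}=4^{-k}\lambda_{kk},\qquad(A^*\lambda)_{kl}=2(\lambda_{kl}-\lambda_{kk})-(\lambda_{lk}-\lambda_{ll})\quad(k<l).$$
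Let $B\in\Sq(R)$. For $k<l$ the element whose only nonzero entries are $\lambda_{kl}=1$ and $\lambda_{lk}=2$ lies in $\ker A^*$. So $B$ omits $(k,l)$ or $(l,k)$. Take $\lambda\in C_B^*$ and put $\eps=\|A^*\lambda\|$, $t_k=\lambda_{kk}\le4^k\eps$ and $t=\sup_kt_k$. For $k<l$ we have
$$(l,k)\notin B\Rightarrow t_l\le2t_k+\eps,\qquad(k,l)\notin B\Rightarrow2t_k\le t_l+\eps.$$
If there is $k$ with $(l,k)\notin B$ for all $l>k$, then $t\le(2\cdot4^k+1)\eps$. Otherwise every $k$ admits $l>k$ with $(k,l)\notin B$, so $2t\le t+\eps$ and $t\le\eps$. In both cases the entries off the diagonal are at most $3t+\eps$. Thus $\rho_A(B)>0$, and (iv) holds.

Now let $b_{kl}=4^{-k-l}$ and $\la x^*,x\ra=\sum_k2^{-k}x_{kk}$. Put $\lambda^n_{kl}=2^k$ for $k\le n$ and $\lambda^n_{kl}=0$ for $k>n$. Then $A^*\lambda^n\to x^*$ and $\la\lambda^n,b\ra\le1$, so $v(P_L)\in[-1,0]$ for $f=-x^*$. But $A^*\lambda=x^*$ forces $\lambda_{kk}=2^k$, which is impossible in $\ell^\infty$. Hence $v(D_L)=-\infty$, although $b\gg0$.
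\end{example}

\section{Fenchel duality}

Let $E:Z\to Y$ be linear and continuous, $y_0\in Y$, and let $f:Z\to\R$ be convex and continuous. We consider the problem
$$(P_F^E)\ \ \inf\{f(z):z\ge0,\ Ez=y_0\}$$
and its Fenchel dual
$$(D_F^E)\ \ \sup_{y^*\in Y^*}\{\la y^*,y_0\ra-(f+\delta_C)^*(E^*y^*)\}.$$
They arise from \eqref{form} with $\Psi(z,y)=f(z)+\delta_{\{y_0\}}(Ez-y)$ and $G(z,y)=-z$. When $Y$ is finite-dimensional, a strictly positive feasible point guarantees strong duality \cite{BL}. We describe all operators for which this remains true.

\begin{theorem}\label{fen}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] strong duality holds for $(P_F^E)$--$(D_F^E)$ for every $y_0\in E(\qi(C))$ and every continuous convex $f$ with $v(P_F^E)\in\R$;
\item[(ii)] $E$ has closed range, and $1_B(\ker E+C)=Z_B$ for every set of the form $B=\{z>0\}$ with $z\in\ker E$.
\end{enumerate}
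\end{theorem}

\begin{proof}
Let $A$ be the inclusion of $X=\ker E$ into $Z$. The second part of (ii) is statement (iii) of Theorem \ref{main}. Let $y_0=Eb$ with $b\gg0$. The feasible points of $(P_F^E)$ are then the points $b-x$ with $x\in X$ and $Ax\le b$.

Assume (ii). Theorem \ref{main} gives $\lambda\in C^*$ with $f(z)-\la\lambda,z\ra\ge v(P_F^E)$ whenever $Ez=y_0$. This is \eqref{mult}. As $\Delta_\Psi=E(Z)$ is a closed linear subspace, strong duality follows as at the beginning of the proof of Theorem \ref{suff}.

Assume (i). For $f=z^*\in Z^*$ with finite optimal value, strong duality provides $y^*\in Y^*$ such that
\begin{equation}\label{lin}
\lambda:=z^*-E^*y^*\in C^*,\qquad\la\lambda,b\ra=\la z^*,b\ra-v(P_F^E).
\end{equation}
If $z^*$ vanishes on $\ker E$, then $\la\lambda,b\ra=0$ and so $\lambda=0$. Thus $E^*(Y^*)=(\ker E)^\perp$, and $E$ has closed range by the closed range theorem. Next let $x^*\in X^*$ have a finite infimum $\alpha$ on $\{x:Ax\le b\}$, and let $z^*$ extend $-x^*$. Then $v(P_F^E)=\la z^*,b\ra+\alpha$, and \eqref{lin} gives $\la x^*,x\ra+\la\lambda,Ax-b\ra=\alpha$ for all $x\in X$. Hence $A$ satisfies statement (ii) of Theorem \ref{main}, and therefore also statement (iii).
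\end{proof}

\begin{remark}\rm
The identity of $Z$ satisfies Theorem \ref{main}(v). By Example \ref{fred}, Theorem \ref{fen}(ii) therefore holds whenever $Y$ is finite-dimensional. By Examples \ref{matrix} and \ref{fred} it also holds on $L^p(T_0;\R^m)$, $1<p<\infty$, when $E$ consists of a constant matrix acting pointwise together with finitely many continuous linear functionals. This covers nonnegative time-dependent network flows with prescribed demands and finitely many integral constraints. For these, a feasible flow which is positive almost everywhere yields strong duality for every continuous convex cost.
\end{remark}

\end{document}
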